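# The price of good conditioning in linear-quadratic two-stage stochastic optimization

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 90C15, 90C31, 49K40.

*Key words and phrases.* Stochastic optimization, two-stage linear-quadratic problems, conditioning, approximate solutions, regularization, Wasserstein distance, simple recourse.

**Abstract**

Quadratic terms in the two stages improve the conditioning of a stochastic program, but they also change its solutions. We ask how small the condition number can be made at a prescribed loss $\varepsilon$ in the objective. Conditioning is measured by the Lipschitz constant of the decision as a function of the discrete distribution, in the Wasserstein distance of order $p$. We consider problems with random right-hand side, complete recourse and a bounded first-stage polyhedron. For linear problems satisfying a nondegeneracy condition, the best constant has exact order $\varepsilon^{-1/p}$ as $\varepsilon\to0$. This order is attained by the sets of $\varepsilon$-solutions, and by a decision computed from a fixed number of optimal values. If the decision has to solve a surrogate stochastic program with the same first-stage variables and technology matrix, the best order is the square, $\varepsilon^{-2/p}$, and the linear-quadratic model attains it. Both orders are also determined for problems that already contain small isotropic quadratic terms.

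## 1 Introduction

An ill-conditioned problem is usually replaced by a nearby problem which is better conditioned. One may then ask how much conditioning a given loss of accuracy can buy, and whether solving a nearby problem is the best way to obtain it. In this paper, both questions are answered for two-stage stochastic programs of the form

$$
\min\Big\{F_P(x):=\langle c,x\rangle+\frac\sigma2\|x\|^2+\int_{\mathbb R^k}\theta_\tau(\xi-Tx)\,P(d\xi)\ \Big|\ x\in X\Big\},\tag{1}
$$

where $\sigma,\tau\ge0$, $T$ is a $k\times m$ matrix, $P$ is a distribution with finite support, and

$$
\theta_\tau(v):=\max_{z\in Z}\Big\{\langle z,v\rangle-\frac\tau2\|z\|^2\Big\}.\tag{2}
$$

The polyhedra $X=\{x\in\mathbb R^m\mid Dx\le f\}$ and $Z=\{z\in\mathbb R^k\mid W^\top z\le q\}$ are assumed nonempty and bounded. For $\sigma=\tau=0$, (1) is the classical linear model with complete recourse. Otherwise it is a linear-quadratic model in the sense of [16], in which a positive $\tau$ replaces the recourse constraint by a quadratic penalty.

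Emich, Henrion and Römisch [7], following [5], defined the condition number of a linear-quadratic two-stage problem as the Lipschitz modulus of its solutions with respect to the scenarios. (A different notion, based on sampling, is studied in [19].) For simple recourse, and under a lower bound on $\sigma\tau$ among other hypotheses, they obtained an upper estimate which decreases in $\sigma$ and $\tau$. This suggests increasing the two parameters as far as the required accuracy permits. More generally, one may solve any *surrogate program*

$$
\min\Big\{g_0(x)+\int_{\mathbb R^k}g_1(Tx,\xi)\,P(d\xi)\ \Big|\ x\in X\Big\},\tag{3}
$$

where $g_0$ and $g_1$ may depend on the data and on the accuracy, but not on $P$. This covers arbitrary convex regularizers, barriers and smoothings of the recourse function. If $T$ is injective, the integrand in (3) is an arbitrary function of $(x,\xi)$.

We consider rules which assign to every $P$ a decision, or a convex compact set of decisions, that is $\varepsilon$-optimal for (1). Let $K_p$ be the infimum of their Lipschitz constants in the Wasserstein distance of order $p\in[1,\infty]$. Let $K_p^{\rm s}$ be the infimum over a subclass which contains all such rules obtained from (3). Under a nondegeneracy condition, Theorem 5.1 shows that

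$$
K_p\asymp\big(\varepsilon+\sqrt{\sigma\varepsilon}+\sigma\tau\big)^{-1/p},\qquad K_p^{\rm s}\asymp\big((\sigma+\varepsilon)(\tau+\varepsilon)\big)^{-1/p},
$$

uniformly for small $\sigma,\tau,\varepsilon$, with constants depending only on $X,Z,T,c$. For linear recourse ($\tau=0$) this means $K_p^{\rm s}\asymp K_p^2$. Increasing $\sigma$ and $\tau$ is optimal in order among surrogate programs, but other rules achieve the square root of the resulting condition number.

The closest earlier estimate is due to Römisch and Wets [18]. In the present setting it says that the sets of $\varepsilon$-solutions are Lipschitz with a constant $O(1/\varepsilon)$. We improve this to $O(\varepsilon^{-1/p})$, which is sharp for linear problems. Lipschitz results for exact solutions, such as [17], impose conditions on the underlying distribution. A point-based formula for the modulus of a single convex quadratic program is given in [3]. Trade-offs between accuracy and stability have been studied in learning and estimation [2, 4], in facility location [6] and for graph algorithms [12]. We are not aware of an earlier lower bound that applies to all surrogate programs.

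## 2 Basic Concepts and Notation

All norms are Euclidean, and $\mathbb B(y,r)$ is a closed ball. We put $R:=\max_{x\in X}\|x\|$ and $G:=\max_{z\in Z}\|z\|$ and assume that both are positive. The optimal value of (1) is $v(P)$, and

$$
S_\varepsilon(P):=\{x\in X\mid F_P(x)\le v(P)+\varepsilon\}\qquad(\varepsilon\ge0).
$$

Let $\mathcal P$ be the set of finitely supported distributions on $\mathbb R^k$. Any $P,Q\in\mathcal P$ can be written as

$$
P=\sum_{i=1}^N\pi_i\delta_{\xi^i},\qquad Q=\sum_{i=1}^N\pi_i\delta_{\xi^i+h^i}\qquad(\pi_i>0).\tag{4}
$$

The Wasserstein distance $\mathcal W_p(P,Q)$ is the minimum of $(\sum_i\pi_i\|h^i\|^p)^{1/p}$, or of $\max_i\|h^i\|$ if $p=\infty$, over all such representations.

**Definition 2.1.** *The condition number $\kappa_p(M)\in[0,\infty]$ of a mapping $M$ from $\mathcal P$ into a metric space is its least Lipschitz constant with respect to $\mathcal W_p$. Nonempty compact sets are compared in the Hausdorff distance.*

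For $p=2$ this is the normalized worst case of the condition number in [7]. More precisely, let $M:\mathcal P\to\mathbb R^m$ be continuous in the probabilities of any fixed scenarios, and put $M_N(\xi^1,\dots,\xi^N):=M(N^{-1}\sum_i\delta_{\xi^i})$. Then

$$
\kappa_2(M)=\sup_N\ \sup_{\boldsymbol\xi\in\mathbb R^{Nk}}\sqrt N\,\operatorname{lip}M_N(\boldsymbol\xi),\tag{5}
$$

where $\operatorname{lip}$ is the local Lipschitz modulus. For $p=1$ one obtains a global analogue of Hampel's local-shift sensitivity [10]. Formula (5) and the following instance of nonlinear interpolation (cf. [20]) are proved in the Appendix.

**Lemma 2.1.** *If $\kappa_1(M)\le L_1$ and $\kappa_\infty(M)\le L_\infty$ with $L_1,L_\infty\in(0,\infty)$, then $\kappa_p(M)\le L_1^{1/p}L_\infty^{1-1/p}$ for all $p\in[1,\infty]$.*

**Definition 2.2.** *A rule is a multifunction $M:\mathcal P\rightrightarrows X$ with nonempty, convex and compact values. It is $\varepsilon$-accurate if $M(P)\subseteq S_\varepsilon(P)$ for all $P$. It is of surrogate type if, for all $P,Q\in\mathcal P$ and $\lambda\in(0,1)$,*

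$$
TM(P)\cap TM(Q)\ne\emptyset\quad\Longrightarrow\quad TM\big((1-\lambda)P+\lambda Q\big)=TM(P)\cap TM(Q).\tag{6}
$$

Property (6) is the consistency axiom of social choice [22]. For single-valued rules it is the convexity of level sets known from the theory of elicitable functionals [9].

**Lemma 2.2.** *Let $g_0,g_1$ take values in $\mathbb R\cup\{\infty\}$. Assume that, for each $P\in\mathcal P$, problem (3) has a finite optimal value and a nonempty, convex and compact solution set $M(P)$. Then $M$ is of surrogate type.*

*Proof.* Let $x\in M(P)$ and $x'\in M(Q)$ with $Tx=Tx'$. Optimality gives $g_0(x)\le g_0(x')\le g_0(x)$, hence $x\in M(Q)$. Thus $TM(P)\cap TM(Q)=T(M(P)\cap M(Q))$. If two functions with finite minima have a common minimizer, then the minimizers of any combination with positive coefficients are exactly their common minimizers. This yields (6). □

The quantities to be determined are

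$$
K_p:=\inf\{\kappa_p(M)\mid M\text{ is an $\varepsilon$-accurate rule}\}
$$

and the corresponding infimum $K_p^{\rm s}$ over $\varepsilon$-accurate rules of surrogate type. We abbreviate

$$
\mu:=\varepsilon+\sqrt{\sigma\varepsilon}+\sigma\tau,\qquad \nu:=(\sigma+\varepsilon)(\tau+\varepsilon).
$$

Note that $\mu>0$ if and only if $\nu>0$. Besides standard convex analysis and Brouwer's theorem, we use two known facts.

- **(F1)** [1] If $A$ has full column rank, then, for any positive row weights, the weighted least squares solution of $A\eta=\beta$ is a convex combination of the solutions of the nonsingular square subsystems obtained by selecting rows.
- **(F2)** [21] For a fixed matrix $A$, the point of least norm in $\{x\mid Ax\le\beta\}$ is a Lipschitz function of $\beta$ on the set of those $\beta$ for which this polyhedron is nonempty.

## 3 Upper estimates for the condition number

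### 3.1 The solution mapping and its regularization

For $\sigma,\tau>0$ the mapping $S_0$ is single-valued. The main point of the first proposition is that its constant for $p=\infty$ is independent of $\sigma$, $\tau$ and $c$.

**Proposition 3.1.** *There is a constant $H\ge2G+\|T\|$, depending only on $X,Z,T$, such that for all $c$ and all $\sigma,\tau>0$,*

$$
\kappa_1(S_0)\le\frac{\|T\|}{\sigma\tau},\qquad\kappa_2(S_0)\le\frac1{2\sqrt{\sigma\tau}},\qquad\kappa_\infty(S_0)\le H.
$$

*In particular, $\kappa_p(S_0)\le H(\sigma\tau)^{-1/p}$ for all $p$.*

*Proof.* Fix a representation (4). The gradient $\nabla\theta_\tau(v)$ is the projection of $v/\tau$ onto $Z$. Hence $\|\nabla F_P-\nabla F_Q\|\le\tau^{-1}\|T\|\sum_i\pi_i\|h^i\|$ everywhere, and strong convexity gives the first estimate.

For $t\in[0,1]$, let $x(t)$ solve (1) for the scenarios $\xi^i+th^i$, and let $z^i(t)$ be the associated maximizers in (2). Then

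$$
T^\top\sum_i\pi_iz^i(t)-c-\sigma x(t)\in N_X(x(t)),\qquad \xi^i+th^i-Tx(t)-\tau z^i(t)\in N_Z(z^i(t)).\tag{7}
$$

Write $\Delta$ for increments between $t=0$ and $t=1$. Monotonicity of the normal cone mappings yields

$$
\sigma\|\Delta x\|^2\le\sum_i\pi_i\langle\Delta z^i,T\Delta x\rangle\le\sum_i\pi_i\big(\langle\Delta z^i,h^i\rangle-\tau\|\Delta z^i\|^2\big)\le\frac1{4\tau}\sum_i\pi_i\|h^i\|^2.
$$

This is the second estimate.

For the third, partition $[0,1]$ into finitely many classes according to the faces of $X$ and $Z$ that contain $x(t),z^1(t),\dots,z^N(t)$ in their relative interiors. Fix a class. Let $L,L_1,\dots,L_N$ be the subspaces parallel to these faces, and let $\Pi_i$ be the orthogonal projector onto $L_i$. For $t\ne t'$ in the class, let $y\in L$ and $w^i\in L_i$ be the difference quotients of $x(\cdot)$ and $z^i(\cdot)$. By (7),

$$
\tau w^i=\Pi_i(h^i-Ty),\qquad T^\top\sum_i\pi_iw^i-\sigma y\in L^\perp .
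$$

Therefore $y$ minimizes $\sigma\tau\|y\|^2+\sum_i\pi_i\|\Pi_iTy-\Pi_ih^i\|^2$ over $L$.

If $L=\{0\}$, then $y=0$. Otherwise write $y=U\eta$, where the columns of $U$ are an orthonormal basis of $L$, chosen once for each $L$. Then $\eta$ is a weighted least squares solution of the system

$$
U\eta=0,\qquad \Pi_iTU\eta=\Pi_ih^i\quad(i=1,\dots,N),
$$

which has full column rank. Its rows belong to a finite set determined by $X,Z,T$. So only finitely many nonsingular square matrices can be formed from them, whatever $N$ is. The right-hand sides are bounded by $\max_i\|h^i\|$. By (F1), $\|y\|\le H\max_i\|h^i\|$ with $H$ depending only on $X,Z,T$. We enlarge $H$ so that $H\ge2G+\|T\|$.

The function $x(\cdot)$ is Lipschitz by the first estimate. Almost every $t$ is a point of differentiability and is not isolated in its class. Hence $\|\dot x(t)\|\le H\max_i\|h^i\|$ almost everywhere, which proves the third estimate. The last assertion follows from Lemma 2.1. □

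Let $M^{\rm reg}$ be the solution mapping of (1) with $\sigma,\tau$ replaced by

$$
\sigma':=\sigma+2\varepsilon/R^2,\qquad\tau':=\tau+2\varepsilon/G^2 .
$$

This combines Tikhonov regularization with the usual smoothing of a maximum function [13].

**Corollary 3.1.** *If $\nu>0$, then $M^{\rm reg}$ is an $\varepsilon$-accurate rule of surrogate type, and $\kappa_p(M^{\rm reg})\le H(\sigma'\tau')^{-1/p}$. If $\varepsilon>0$, then also $\kappa_2(M^{\rm reg})\le RG/(4\varepsilon)$.*

*Proof.* In view of Lemma 2.2 and Proposition 3.1, only the accuracy has to be shown. We have $F_P(x)=\max_{z\in Z^N}\mathcal L(x,z)$, where

$$
\mathcal L(x,z):=\langle c,x\rangle+\frac\sigma2\|x\|^2+\sum_i\pi_i\Big(\langle z^i,\xi^i-Tx\rangle-\frac\tau2\|z^i\|^2\Big).
$$

Let $(\bar x,\bar z)$ be the saddle point for the parameters $\sigma',\tau'$. Since $\mathcal L$ is convex-concave, the optimality conditions at $(\bar x,\bar z)$ imply, for $x\in X$ and $z\in Z^N$,

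$$
\mathcal L(\bar x,z)-\mathcal L(x,\bar z)\le\frac{2\varepsilon}{R^2}\langle\bar x,x-\bar x\rangle+\frac{2\varepsilon}{G^2}\sum_i\pi_i\langle\bar z^i,z^i-\bar z^i\rangle\le\varepsilon .
$$

The last step uses $\langle a,b-a\rangle\le\|b\|^2/4$. Maximizing over $z$ and using $\mathcal L(x,\bar z)\le F_P(x)$, we get $F_P(\bar x)\le F_P(x)+\varepsilon$. □

### 3.2 Sets of approximate solutions

Better rules are obtained from optimal values. For a unit vector $a\in\mathbb R^m$ and $t>0$, put

$$
b_{a,t}(P):=\frac1t\Big(v(P)-\min_{x\in X}\{F_P(x)-t\langle a,x\rangle\}\Big).
$$

For $\varepsilon>0$, put $t(\varepsilon):=\max\{\varepsilon/(2R),\sqrt{\sigma\varepsilon}\}$. Observe that

$$
t(\varepsilon)+\sigma\tau\ge\frac{\mu}{2R+1}.\tag{8}
$$

**Lemma 3.1.** *For all $\sigma,\tau\ge0$ the following hold.*

*(i) $\kappa_p(b_{a,t})\le H(t+\sigma\tau)^{-1/p}$.*

*(ii) Let $\varepsilon>0$ and $t=t(\varepsilon)$. If $\bar x\in S_0(P)$ and $x_t$ minimizes $F_P-t\langle a,\cdot\rangle$ over $X$, then $x_t\in S_\varepsilon(P)$ and $\langle a,\bar x\rangle\le b_{a,t}(P)\le\langle a,x_t\rangle$.*

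*Proof.* (i) Let first $\sigma,\tau>0$, and let $x_s(P)$ solve (1) with the cost vector $c-sa$. The corresponding optimal value has derivative $-\langle a,x_s(P)\rangle$ in $s$, so

$$
b_{a,t}(P)=\frac1t\int_0^t\langle a,x_s(P)\rangle\,ds .\tag{9}
$$

Proposition 3.1 gives $\kappa_\infty(b_{a,t})\le H$ and $\sigma\tau\,\kappa_1(b_{a,t})\le\|T\|$. The first inequality extends to $\sigma,\tau\ge0$, because optimal values are continuous in $(\sigma,\tau)$. Since $\theta_\tau$ is Lipschitz with constant $G$, we also have $t\,\kappa_1(b_{a,t})\le2G$ for all $\sigma,\tau\ge0$. Thus $(t+\sigma\tau)\kappa_1(b_{a,t})\le H$ in all cases, and Lemma 2.1 applies.

(ii) The bounds on $b_{a,t}(P)$ follow from

$$
v(P)-t\langle a,x_t\rangle\le F_P(x_t)-t\langle a,x_t\rangle\le v(P)-t\langle a,\bar x\rangle .
$$

The second inequality also shows that $F_P(x_t)-v(P)\le t\|x_t-\bar x\|$. Here $\|x_t-\bar x\|\le2R$, and $\|x_t-\bar x\|\le t/\sigma$ if $\sigma>0$. By the choice of $t$, it follows that $x_t\in S_\varepsilon(P)$. □

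The next proof uses the representation of support functions by difference quotients, familiar from approximate subdifferentials [11].

**Proposition 3.2.** *For $\varepsilon>0$, one has $\kappa_p(S_\varepsilon)\le H\,(t(\varepsilon)+\sigma\tau)^{-1/p}$.*

*Proof.* Fix a unit vector $a$. Slater's condition holds for the constraint defining $S_\varepsilon(P)$. Hence

$$
\max_{x\in S_\varepsilon(P)}\langle a,x\rangle=\min_{\alpha\ge0}\psi(\alpha),\qquad\psi(\alpha):=\max_{x\in X}\big\{\langle a,x\rangle-\alpha(F_P(x)-v(P)-\varepsilon)\big\}.
$$

The function $\psi$ is continuous, and $\psi(1/t)=b_{a,t}(P)+\varepsilon/t$. At $\alpha_0=1/t(\varepsilon)$ the maximum defining $\psi$ is attained at a point of $S_\varepsilon(P)$, by Lemma 3.1(ii). Inserting this point shows that $\psi(\alpha)\ge\psi(\alpha_0)$ for $\alpha\ge\alpha_0$. Consequently,

$$
\max_{x\in S_\varepsilon(P)}\langle a,x\rangle=\inf_{t\ge t(\varepsilon)}\{b_{a,t}(P)+\varepsilon/t\}.
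$$

By Lemma 3.1(i), the right-hand side is Lipschitz in $P$ with the asserted constant. The Hausdorff distance of convex compact sets is the uniform distance of their support functions on the unit sphere, so the assertion follows. □

### 3.3 A decision computed from optimal values

We now show that finitely many of the numbers $b_{a,t}(P)$ determine a good decision. The hyperplanes orthogonal to the nonzero columns of $W$ and to the coordinate vectors cut $\mathbb R^k$ into finitely many closed pointed polyhedral cones. Let $\mathcal C$ be the set of unit vectors on their extreme rays. These are elementary vectors in the sense of [14]. For simple recourse, $\mathcal C$ consists of the $2k$ signed coordinate vectors.

Denote the rows of $D$ by $D_l$ and the coordinate vectors of $\mathbb R^m$ by $e_j$, and consider the list

$$
-D_l\ \ (\text{all }l),\qquad \pm e_j\ \ (j=1,\dots,m),\qquad -T^\top\gamma\ \ (\gamma\in\mathcal C).
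$$

Let $n$ be its length and $\mathcal A$ the set of its nonzero members, normalized to unit length. Both depend only on $D,W,T$.

**Lemma 3.2.** *Let $\eta>0$. If $\hat x\in X$ satisfies $\langle a,\hat x\rangle\le\max\{\langle a,x\rangle\mid x\in S_\eta(P)\}$ for all $a\in\mathcal A$, then $\hat x\in S_{n\eta}(P)$.*

*Proof.* Fix $\bar x\in S_0(P)$. There are maximizers $\bar z^i$ in (2) for $v=\xi^i-T\bar x$, and multipliers $\alpha\ge0$, such that

$$
c+\sigma\bar x-T^\top\sum_i\pi_i\bar z^i+D^\top\alpha=0,\qquad\langle\alpha,f-D\bar x\rangle=0 .
$$

Substituting $z=\bar z^i+h$ in (2) and using these relations gives

$$
F_P(x)-v(P)=\langle\alpha,f-Dx\rangle+\frac\sigma2\|x-\bar x\|^2+\sum_i\pi_i\beta_i(x),\tag{10}
$$

where

$$
\beta_i(x):=\max\Big\{\langle h,\xi^i-Tx-\tau\bar z^i\rangle-\frac\tau2\|h\|^2\ \Big|\ \bar z^i+h\in Z\Big\}.
$$

For $\gamma\in\mathcal C$, let $\beta_{i,\gamma}(x)$ be the same maximum restricted to $h\in\mathbb R_+\gamma$. We claim that

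$$
0\le\beta_{i,\gamma}\le\beta_i\le\sum_{\gamma'\in\mathcal C}\beta_{i,\gamma'} .\tag{11}
$$

Only the last inequality needs proof. A feasible $h$ lies in one of the cones above, so $h=\sum_\gamma s_\gamma\gamma$, where $s_\gamma\ge0$ and $\gamma$ runs over the generators of that cone. For each column $w$ of $W$, the number $\langle w,s_\gamma\gamma\rangle$ lies between $0$ and $\langle w,h\rangle$. Hence $\bar z^i+s_\gamma\gamma\in Z$. The generators lie in a common orthant, so $\|h\|^2\ge\sum_\gamma s_\gamma^2$. This proves (11).

Now consider the $n$ functions

$$
\alpha_l(f_l-\langle D_l,x\rangle),\qquad\frac\sigma2\max\{0,\langle\pm e_j,x-\bar x\rangle\}^2,\qquad\sum_i\pi_i\beta_{i,\gamma}(x).
$$

By (10) and (11), on $X$ each of them is at most $F_P-v(P)$, and their sum is at least $F_P-v(P)$. Each such function $\varphi$ is a nondecreasing, possibly constant, function of $\langle a,x\rangle$ for some $a\in\mathcal A$. Choose $x_a\in S_\eta(P)$ with $\langle a,\hat x\rangle\le\langle a,x_a\rangle$. Then $\varphi(\hat x)\le\varphi(x_a)\le\eta$, and summation completes the proof. □

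**Proposition 3.3.** *Let $\varepsilon>0$ and $t:=t(\varepsilon/n)$. The polyhedron*

$$
\{x\in X\mid\langle a,x\rangle\le b_{a,t}(P)\ \ \forall a\in\mathcal A\}
$$

*is nonempty for every $P$. Its point $\hat x(P)$ of least norm defines an $\varepsilon$-accurate rule, and $\kappa_p(\hat x)\le\hat H\mu^{-1/p}$ for all $p$, where $\hat H$ depends only on the data describing $X,Z,T$.*

*Proof.* By Lemma 3.1(ii), the polyhedron contains $S_0(P)$, and each of its points satisfies the hypothesis of Lemma 3.2 with $\eta=\varepsilon/n$. Its constraint matrix is fixed. The estimate therefore follows from (F2), Lemma 3.1(i), the inequality $t\ge t(\varepsilon)/n$, and (8). □

The rule $\hat x$ needs the optimal values of at most $n+1$ problems (1), which differ only in the vector $c$, and one projection in $\mathbb R^m$. The number $n$ is independent of $\varepsilon$ and of the number of scenarios.

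## 4 Lower estimates for the condition number

### 4.1 Test distributions

For $z\in Z$, let $E(z):=\operatorname{argmin}\{\langle c-T^\top z,x\rangle\mid x\in X\}$. We shall use two nondegeneracy conditions, the second of which implies the first.

- **(A1)** There is $z^\circ\in\operatorname{int}Z$ with $\dim TE(z^\circ)\ge1$.
- **(A2)** There is $z^\circ\in\operatorname{int}Z$ with $\dim TE(z^\circ)=\dim TX\ge1$.

For example, (A2) holds if $c\in T^\top(\operatorname{int}Z)$ and $TX$ is not a point. If $Z$ has interior points, then (A1) excludes only trivial models. Indeed, the concave polyhedral function $z\mapsto\min_{x\in X}\langle c-T^\top z,x\rangle$ has superdifferential $-TE(z)$. If (A1) fails, this function is differentiable on $\operatorname{int}Z$, hence affine on $Z$. Then one point belongs to all the sets $E(z)$, and it solves the linear problem for every $P$.

In the rest of this section, $z^\circ$ is fixed as in the condition assumed, $E:=E(z^\circ)$, and $\tau\le1$. Let $z_1,\dots,z_J$ be the vertices of $Z$. The point $z^\circ$ is a convex combination of them with positive weights, and their differences span $\mathbb R^k$. Hence there are $\rho>0$ and an affine mapping $u\mapsto\pi(u)$ from $\mathbb B(0,4\rho)$ into the probability simplex with $\sum_j\pi_j(u)z_j=z^\circ+u$. In particular, $\mathbb B(z^\circ,4\rho)\subseteq Z$.

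Each cone $N_Z(z_j)$ has interior points. So we can choose $\xi_j^*$ such that $\xi^*_j-y-\tau z_j\in N_Z(z_j)$ for all $y\in TX$ and $\tau\in[0,1]$. Then $z_j$ is a maximizer in (2) for $v=\xi_j^*-y$. Our test distributions are

$$
P_u:=\sum_{j=1}^J\pi_j(u)\delta_{\xi^*_j},\qquad Q(\lambda,u,y):=(1-\lambda)P_u+\lambda\delta_y\qquad(\|u\|\le4\rho).
$$

The mapping $u\mapsto P_u$ is affine.

It is convenient to pass from $x$ to $y=Tx$. Let $e(x)$ be $\langle c-T^\top z^\circ,x\rangle$ minus its minimum over $X$, and put

$$
\phi(y):=\min\Big\{e(x)+\frac\sigma2\|x\|^2\ \Big|\ x\in X,\ Tx=y\Big\}.
$$

This is a convex function with domain $TX$, and

$$
\phi\ge0,\qquad\phi\le\sigma R^2/2\ \text{ on }TE.\tag{12}
$$

Every point of $TS_\varepsilon(P)$ is an $\varepsilon$-minimizer of

$$
\Psi_P(y):=\phi(y)+\langle z^\circ,y\rangle+\int\theta_\tau(\xi-y)\,P(d\xi).
$$

By the choice of the scenarios $\xi^*_j$,

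$$
\Psi_{P_u}(y)=\phi(y)-\langle u,y\rangle+\text{const}.\tag{13}
$$

The next two lemmas describe two ways of steering the approximate solutions: by changing probabilities, and by moving one scenario.

**Lemma 4.1.** *Let $y^\circ+4ra\in TE$, where $r>0$ and $\|a\|=1$. Let $\eta\ge0$ and suppose that $\ell:=(\eta+\sigma R^2/2)/r$ is positive. Then every $\eta$-minimizer $y$ of $\phi-\ell\langle a,\cdot\rangle$ satisfies $\langle a,y-y^\circ\rangle\ge3r$.*

*Proof.* Comparing $y$ with $y^\circ+4ra$ and using (12), we get

$$
-\ell\langle a,y-y^\circ\rangle\le\sigma R^2/2-4r\ell+\eta=-3r\ell .\qquad\square
$$

**Lemma 4.2.** *Put $\omega:=\max\{1,G^2\}/\rho$. Let $\lambda\in(0,1)$, $\|u\|\le4\rho$ and $s\in\partial\phi(y)$ with $\|s-(1-\lambda)u\|\le3\lambda\rho$. Then*

$$
TS_\varepsilon(Q(\lambda,u,y))\subseteq\mathbb B\big(y,\omega(\tau+\varepsilon/\lambda)\big).
$$

*Proof.* Write $Q=Q(\lambda,u,y)$. Up to a constant,

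$$
\Psi_Q(\chi)=\phi(\chi)-(1-\lambda)\langle u,\chi\rangle+\lambda\big[\theta_\tau(y-\chi)-\langle z^\circ,y-\chi\rangle\big].
$$

The bracket is nonpositive at $\chi=y$. Since $\mathbb B(z^\circ,4\rho)\subseteq Z$, it is at least $4\rho\|y-\chi\|-\tau G^2/2$ everywhere. For $\chi\in TS_\varepsilon(Q)$, the subgradient inequality now gives

$$
\varepsilon\ge\Psi_Q(\chi)-\Psi_Q(y)\ge\lambda\rho\|\chi-y\|-\lambda\tau G^2/2 .\qquad\square
$$

### 4.2 Arbitrary rules

**Proposition 4.1.** *Assume (A1). There are $\varepsilon_0,c_0>0$, depending only on $X,Z,T,c$, with the following property. If $\sigma,\tau,\varepsilon\in[0,\varepsilon_0]$ and $\mu>0$, then every $\varepsilon$-accurate rule $M$ satisfies $\kappa_p(M)\ge c_0\,\mu^{-1/p}$ for all $p\in[1,\infty]$.*

*Proof.* Choose $y^\circ$, a unit vector $a$ and $r>0$ with $y^\circ\pm4ra\in TE$. Put

$$
\Lambda:=\max\Big\{1,\frac{2\omega}r,\frac{\omega R^2}{r^2\rho}\Big\},\qquad\lambda:=\Lambda\mu,\qquad d:=\omega\Big(\tau+\frac\varepsilon\lambda\Big),\qquad\ell:=\frac{\sigma R^2}{2r}.
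$$

Since $\varepsilon\le\mu$ and $\sigma\varepsilon\le\mu^2$, we have $0<d\le\omega\tau+r/2$ and $\sigma d\le2\omega\mu$. Choose $\varepsilon_0\le1$ so small that $\lambda\le1/2$, $d\le r$ and $\ell\le\rho$.

We claim that there are $y,y'$ and subgradients $s\in\partial\phi(y)$, $s'\in\partial\phi(y')$ with

$$
\|y-y'\|=3d,\qquad\|s\|\le\ell,\qquad\|s-s'\|\le2\ell d/r .\tag{14}
$$

If $\sigma=0$, take $y=y^\circ$, $y'=y^\circ+3da$ and $s=s'=0$. If $\sigma>0$, then

$$
y(s):=T\operatorname*{argmin}_{x\in X}\Big\{e(x)+\frac\sigma2\|x\|^2-\langle s,Tx\rangle\Big\}
$$

is continuous in $s$, and $s\in\partial\phi(y(s))$. Lemma 4.1 with $\eta=0$ gives $\|y(\ell a)-y(-\ell a)\|\ge6r$. Divide the segment $[-\ell a,\ell a]$ into $\lceil r/d\rceil\le2r/d$ equal pieces. The endpoints of some piece have images at distance at least $3d$. Shortening this piece, we obtain (14).

By (14), $\|s-s'\|\le\sigma dR^2/r^2\le2\lambda\rho$. Put $u:=s/(1-\lambda)$, so that $\|u\|\le2\rho$. Lemma 4.2 applies to both $Q:=Q(\lambda,u,y)$ and $Q':=Q(\lambda,u,y')$. It gives $TM(Q)\subseteq\mathbb B(y,d)$ and $TM(Q')\subseteq\mathbb B(y',d)$, so these two sets are at distance at least $d$. On the other hand, $\mathcal W_p(Q,Q')\le3d\lambda^{1/p}$. Thus

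$$
\kappa_p(M)\ge\frac{\lambda^{-1/p}}{3\|T\|}\ge\frac{\mu^{-1/p}}{3\Lambda\|T\|}.\qquad\square
$$

### 4.3 Rules of surrogate type

The idea of the next proof is easiest to see for $\sigma=\tau=0$. By Lemma 4.1, a change of order $\varepsilon$ in the probabilities moves the decision by a distance of order one. Somewhere along the way, a change of order $\varepsilon^2$ must therefore move it by order $\varepsilon$. Property (6) converts this change of probabilities into a displacement, of order $\varepsilon$, of a single scenario with probability of order $\varepsilon^2$.

**Proposition 4.2.** *Assume (A2). There are $\varepsilon_0,c_0>0$, depending only on $X,Z,T,c$, with the following property. If $\sigma,\tau,\varepsilon\in[0,\varepsilon_0]$ and $\nu>0$, then every $\varepsilon$-accurate rule $M$ of surrogate type satisfies $\kappa_p(M)\ge c_0\,\nu^{-1/p}$ for all $p\in[1,\infty]$.*

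*Proof.* The case $p=\infty$ is contained in Proposition 4.1. So let $p<\infty$, and assume without loss of generality that $\kappa_p(M)<\infty$. Then $TM$ is continuous with respect to $\mathcal W_p$ and has convex compact values. Hence the point $\chi(P)$ of least norm in $TM(P)$ depends continuously on $P$. Since $p<\infty$, the test distributions depend continuously on their parameters.

Let $V$ be the subspace parallel to $TX$ and $\mathbb B_V$ its closed unit ball. By (A2), there are $y^\circ$ and $r>0$ with $y^\circ+4r\mathbb B_V\subseteq TE$. Define the positive numbers

$$
\ell:=\frac{\varepsilon+\sigma R^2/2}{r},\qquad d:=\omega(\tau+2\varepsilon),\qquad\lambda:=\frac{2\ell d}{r\rho}.
$$

Choose $\varepsilon_0\le1$ so small that $\ell\le\rho$, $d\le r$ and $\lambda<1/2$.

*Step 1. There is $u_0\in\ell\mathbb B_V$ with $y^\circ\in TM(P_{u_0})$.* By (13) and Lemma 4.1,

$$
\langle u,y-y^\circ\rangle\ge3r\ell\qquad\text{if }u\in V,\ \|u\|=\ell,\ y\in TM(P_u).\tag{15}
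$$

Suppose that $\psi(u):=\chi(P_u)-y^\circ\in V$ has no zero in $\ell\mathbb B_V$. Then $u\mapsto-\ell\psi(u)/\|\psi(u)\|$ has a fixed point by Brouwer's theorem, and this point violates (15).

*Step 2. There are $u,u'\in\ell\mathbb B_V$ and points $y\in TM(P_u)$, $y'\in TM(P_{u'})$, both in $y^\circ+2r\mathbb B_V$, such that*

$$
\|u-u'\|\le\lambda\rho,\qquad\|y-y'\|=\operatorname{dist}(y,TM(P_{u'}))=d .\tag{16}
$$

Fix $u^*\in V$ with $\|u^*\|=\ell$, and put $y_0:=y^\circ$ and $I:=\lceil r/d\rceil$. We construct successive points $u_1,\dots,u_I$ on the segment from $u_0$ to $u^*$, together with points $y_j\in TM(P_{u_j})$ satisfying $\|y_j-y^\circ\|\le jd$.

Suppose that $u_j,y_j$ are given for some $j<I$, so that $jd<r$. The continuous function $u\mapsto\operatorname{dist}(y_j,TM(P_u))$ vanishes at $u_j$. By (15), it exceeds $2r$ at $u^*$. Hence it equals $d$ at some $u_{j+1}$ between $u_j$ and $u^*$. Let $y_{j+1}$ be the point of $TM(P_{u_{j+1}})$ nearest to $y_j$.

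We have $Id\le2r$, and the segment has length at most $2\ell$. Some consecutive pair therefore satisfies $\|u_j-u_{j+1}\|\le2\ell/I\le\lambda\rho$, and this pair has the required properties.

*Step 3. For all $\bar y\in y^\circ+2r\mathbb B_V$ and $\|w\|\le\rho$, there is $\zeta\in\bar y+d\mathbb B_V$ with $\bar y\in TM(Q(\tfrac12,w,\zeta))$.* Any $\zeta\in\bar y+d\mathbb B_V$ satisfies $\zeta+r\mathbb B_V\subseteq TE$. So $\zeta$ lies in the relative interior of $\operatorname{dom}\phi$, and there is $s\in\partial\phi(\zeta)\cap V$. The subgradient inequality and (12) give $r\|s\|\le\sigma R^2/2$. Hence $\|s\|\le\ell\le\rho$ and $\|s-w/2\|\le3\rho/2$. By Lemma 4.2,

$$
\big\|\chi(Q(\tfrac12,w,\zeta))-\zeta\big\|\le d .
$$

Thus the continuous mapping $\zeta\mapsto\bar y+\zeta-\chi(Q(\tfrac12,w,\zeta))$ takes $\bar y+d\mathbb B_V$ into itself. It has a fixed point, and any fixed point is as required.

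*Step 4.* Put $w:=(1-2\lambda)(u-u')/\lambda$. Then $\|w\|\le\rho$ by (16). Step 3 provides $\zeta\in\mathbb B(y,d)$ and $\zeta'\in\mathbb B(y',d)$ with

$$
y\in TM(Q(\tfrac12,0,\zeta)),\qquad y'\in TM(Q(\tfrac12,w,\zeta')).
$$

Consider the mixtures

$$
\begin{aligned}
P&:=(1-2\lambda)P_u+2\lambda Q(\tfrac12,0,\zeta)=(1-2\lambda)P_u+\lambda P_0+\lambda\delta_\zeta,\\
P'&:=(1-2\lambda)P_{u'}+2\lambda Q(\tfrac12,w,\zeta')=(1-2\lambda)P_{u'}+\lambda P_w+\lambda\delta_{\zeta'} .
\end{aligned}
$$

Property (6) yields $y\in TM(P)$ and $TM(P')\subseteq TM(P_{u'})$. By (16), the Hausdorff distance of $TM(P)$ and $TM(P')$ is at least $d$.

Since $u\mapsto P_u$ is affine and $(1-2\lambda)u=(1-2\lambda)u'+\lambda w$, we have

$$
(1-2\lambda)P_u+\lambda P_0=(1-2\lambda)P_{u'}+\lambda P_w .
$$

So $P'$ arises from $P$ by moving the mass $\lambda$ from $\zeta$ to $\zeta'$, and $\mathcal W_p(P,P')\le3d\lambda^{1/p}$. It follows that $\kappa_p(M)\ge\lambda^{-1/p}/(3\|T\|)$. Finally,

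$$
\lambda=\frac{2\omega}{r^2\rho}\Big(\varepsilon+\frac{\sigma R^2}2\Big)(\tau+2\varepsilon)\le\Lambda'\nu
$$

with a constant $\Lambda'\ge1$ depending only on $X,Z,T,c$. □

All distributions used in Propositions 4.1 and 4.2 have at most $J+1$ scenarios, and these lie in a fixed bounded set.

## 5 The optimal condition numbers

### 5.1 Two-sided estimates

The upper and lower estimates match, which gives the main result.

**Theorem 5.1.** *Assume (A1). There are $\varepsilon_0,c_0,c_1>0$, depending only on the data $X,Z,T,c$, such that the following holds for all $p\in[1,\infty]$ and all $\sigma,\tau,\varepsilon\in[0,\varepsilon_0]$ with $\varepsilon+\sigma\tau>0$.*

*(i) One has*

$$
c_0\big(\varepsilon+\sqrt{\sigma\varepsilon}+\sigma\tau\big)^{-1/p}\le K_p\le c_1\big(\varepsilon+\sqrt{\sigma\varepsilon}+\sigma\tau\big)^{-1/p}.
$$

*The upper estimate is achieved, for all $p$ simultaneously, by $S_\varepsilon$ and, if $\varepsilon>0$, by the single-valued rule $\hat x$.*

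*(ii) If (A2) holds, then*

$$
c_0\big((\sigma+\varepsilon)(\tau+\varepsilon)\big)^{-1/p}\le K^{\rm s}_p\le c_1\big((\sigma+\varepsilon)(\tau+\varepsilon)\big)^{-1/p}.
$$

*The upper estimate is achieved, for all $p$ simultaneously, by the linear-quadratic surrogate $M^{\rm reg}$.*

*Proof.* The lower estimates are Propositions 4.1 and 4.2. The upper estimate in (i) follows from Propositions 3.2 and 3.3 and from (8) if $\varepsilon>0$, and from Proposition 3.1 if $\varepsilon=0$. The upper estimate in (ii) follows from Corollary 3.1, since $\sigma'\tau'\ge\min\{1,2/R^2\}\min\{1,2/G^2\}\,\nu$. □

For $\tau=0$ we have $\nu\le\mu^2\le2\nu$. Under (A2), $K_p^{\rm s}$ is then of the order of $K_p^2$, uniformly in small $\sigma$ and $\varepsilon$. For $\varepsilon=0$ and $p=2$, part (i) and (5) show that the condition number of [7], multiplied by $\sqrt N$, has supremum of exact order $(\sigma\tau)^{-1/2}$ over all $N$ and all scenario vectors.

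The constants in Theorem 5.1 necessarily depend on the model. If only $R$ and $G$ are prescribed, the advantage over the linear-quadratic surrogate disappears for $p\ge2$.

**Proposition 5.1.** *Let $\sigma=\tau=0$, $\varepsilon>0$ and $p\in[2,\infty]$. The suprema of $K_p$ and of $K_p^{\rm s}$ over all models with given $R$ and $G$ both equal $RG/(4\varepsilon)$.*

*Proof.* Since $\kappa_p\le\kappa_2$, Corollary 3.1 gives $K_p\le K_p^{\rm s}\le RG/(4\varepsilon)$. Conversely, take $X=[-R,R]$, $Z=[-G,G]$, $c=0$ and $T=2\varepsilon/(RG)$. The distributions $\delta_{\pm TR}$ have distance $4\varepsilon/G$. Their sets of $\varepsilon$-solutions are $\pm[R/2,R]$, which are at distance $R$. Hence $K_p\ge RG/(4\varepsilon)$ for this model. □

It is also essential that $T$ is not random. For the integrand $|1-\xi x|$ on $X=[-1,1]$ and $0<\varepsilon\le1/2$, the distributions $\delta_{\pm2\varepsilon}$ have the sets of $\varepsilon$-solutions $\pm[1/2,1]$. In this fixed model, every $\varepsilon$-accurate rule has $\kappa_p\ge1/(4\varepsilon)$ for all $p$.

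### 5.2 Application to simple recourse

For simple recourse, $Z$ is a rectangle $[-q^-,q^+]$. Condition (A2) says that $TX$ is not a point and that the first-stage cost $y\mapsto\min\{\langle c,x\rangle\mid x\in X,\ Tx=y\}$ agrees, on a nonempty relatively open part of $TX$, with an affine function whose slopes lie strictly between $-q_j^-$ and $q^+_j$. For $T=I$ and $X$ not a point, it holds under the usual newsvendor assumption $-q^-<c<q^+$.

The simplest instance is the median problem

$$
\min_{x\in[-1,1]}\int|\xi-x|\,P(d\xi).\tag{17}
$$

Let $0<\varepsilon<1/2$. Here $M^{\rm reg}$ is a penalized Huber estimator with $\sigma'=\tau'=2\varepsilon$. Put the mass $\lambda=4\varepsilon^2$ at a point $\zeta$ near $0$, and divide the remaining mass equally between $\pm2$. The solution is $\lambda\zeta/(\sigma'\tau'+\lambda)=\zeta/2$. Together with Corollary 3.1, this shows that $\kappa_2(M^{\rm reg})=1/(4\varepsilon)$.

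For comparison, let $x_s(P)$ be the $\frac{1+s}2$-quantile of $P$, projected onto $[-1,1]$. It minimizes $F_P(x)-sx$ over $[-1,1]$. Averaging as in (9) leads to the trimmed mean

$$
M(P):=\frac1{4\varepsilon}\int_{-2\varepsilon}^{2\varepsilon}x_s(P)\,ds .
$$

By convexity and the inequality $F_P(x_s)-v(P)\le s(x_s-x_0)$, its loss is at most

$$
\frac1{4\varepsilon}\int_0^{2\varepsilon}s(x_s-x_{-s})\,ds\le\varepsilon .
$$

On the real line, $\mathcal W_p$ is the $L^p$ distance of the quantile functions. Hölder's inequality therefore gives $\kappa_p(M)\le(2\varepsilon)^{-1/p}$. For $\varepsilon=10^{-4}$ and $p=2$, the condition number is $2500$ for $M^{\rm reg}$ and at most $71$ for $M$.

The example also shows the limits of Theorem 5.1(ii). Condition (A2) cannot be replaced by (A1), because otherwise idle first-stage variables can store information on $P$. The following construction adapts the joint elicitability of a trimmed mean and two quantiles [8].

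Extend (17) by two variables, taking $X=[-1,1]\times[0,1]^2$, $Z=[-1,1]^3$, $T=I$, $c=(0,2,2)$ and $\sigma=\tau=0$. Then (A1) holds, (A2) fails, and the new variables vanish at every solution. Put $t:=\varepsilon/4$, and let $\tilde x_s(P)$ solve the one-dimensional problem for the first marginal of $P$, with both quadratic coefficients equal to $t$ and with the linear cost $-s$. Define

$$
\tilde M(P):=\Big(\frac1{2t}\int_{-t}^t\tilde x_s(P)\,ds,\ \ \frac{\varepsilon^2}{48}\big(1+\tilde x_t(P)\big),\ \ \frac{\varepsilon^2}{48}\big(1+\tilde x_{-t}(P)\big)\Big).
$$

The first component loses at most $2t$ through the linear cost and $t$ through the quadratic terms. The other two lose at most $\varepsilon^2/4$ together. So $\tilde M$ is $\varepsilon$-accurate, and $\kappa_p(\tilde M)=O(\varepsilon^{-1/p})$ by (9), Lemma 3.1 and Proposition 3.1.

If $\tilde M(P)=\tilde M(Q)$, then $\tilde x_{\pm t}$ are constant on the segment from $P$ to $Q$. The two corresponding optimal values are thus affine on this segment. By (9), the first component of $\tilde M$ is a multiple of their difference. It is therefore affine with equal values at the endpoints, hence constant. So $\tilde M$ is of surrogate type, and in this model $K_p^{\rm s}$ has the same order as $K_p$.

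## Appendix

**Proof of Lemma 2.1.** Let $1<p<\infty$, and let (4) be optimal for $\mathcal W_p(P,Q)$. Let $h^*$ be the nonincreasing rearrangement of $i\mapsto\|h^i\|$ with respect to the weights $\pi_i$, extended by zero to $(0,\infty)$. Put $\lambda:=L_\infty/L_1$ and $s:=h^*(\lambda)$. Let $P'$ arise from $P$ by moving each $\xi^i$ towards $\xi^i+h^i$ over the distance $\min\{s,\|h^i\|\}$. Then

$$
\mathcal W_\infty(P,P')\le s,\qquad\mathcal W_1(P',Q)\le\int_0^\lambda(h^*(u)-s)\,du .
$$

By the triangle inequality and Hölder's inequality, the distance between $M(P)$ and $M(Q)$ is at most

$$
L_\infty s+L_1\int_0^\lambda(h^*(u)-s)\,du=L_1\int_0^\lambda h^*(u)\,du\le L_1\lambda^{1-1/p}\,\mathcal W_p(P,Q).\qquad\square
$$

**Proof of (5).** Denote the right-hand side of (5) by $K$. The $\mathcal W_2$ distance of the uniform distributions on two scenario vectors $\boldsymbol\xi,\boldsymbol\xi'$ is at most $N^{-1/2}\|\boldsymbol\xi-\boldsymbol\xi'\|$. Hence $K\le\kappa_2(M)$.

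Conversely, let $K<\infty$. Then $M_N$ is Lipschitz on $\mathbb R^{Nk}$ with constant $K/\sqrt N$. If the weights in (4) are rational, we may repeat scenarios to make them uniform, and obtain

$$
\|M(P)-M(Q)\|\le K\Big(\sum_i\pi_i\|h^i\|^2\Big)^{1/2}.
$$

Continuity in the probabilities extends this inequality to all weights. Thus $\kappa_2(M)\le K$. □
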